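# Retracing in Arc Orienteering Problems: A Sharp Threshold at One Quarter

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation algorithms of Gavalas et al. for the Arc Orienteering Problem (AOP) place no limit on retracing, and in undirected graphs they collect profit by going out and back along edges. We determine how far they can be improved in this respect. The *overlap* of a walk is the fraction of its time spent on edges that it has already used. An instance is *covered* if every edge lies on a start-to-terminal trail that takes at most half the budget. For covered undirected instances with $m$ edges we prove: (i) Overlap $1/4$ can be achieved in polynomial time with a constant fraction of the unrestricted optimal profit. (ii) For overlap $1/4-\epsilon$, with fixed rational $0<\epsilon<1/4$, the worst-case loss of profit is a factor $m^{\Theta(\epsilon/\log(1/\epsilon))}$. Unless P = NP, the best polynomial-time approximation ratio for the overlap-constrained problem has the same form. The lower bounds hold in planar graphs with unit times and unit profits, and both results extend to the Mixed Orienteering Problem. We also show that, unless P = NP, the threshold for constant-factor approximation is $1/2$ in arbitrary undirected instances and $1$ in directed ones.

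**Keywords:** Arc Orienteering Problem, Mixed Orienteering Problem, Overlap, Inapproximability, Approximation Algorithms.

## 1 Introduction

In the Arc Orienteering Problem (AOP), due to Souffriau et al. [16], every link of a network has a travel time and a profit. A traveler goes from a node $s$ to a node $l$ within a time budget $B$ and collects the profit of each link used, once. Gavalas et al. [7] gave approximation ratios of $O(\log^2 m/\log\log m)$ for directed graphs, $6+\delta+o(1)$ for undirected graphs, and $4+\delta$ for undirected graphs with unit profits, for any $\delta>0$. They also treated the Mixed Orienteering Problem (MOP), in which nodes have profits too.

The main application is the planning of recreational bicycle trips, where riding the same road twice is undesirable. The undirected algorithm of [7] depends on doing so. It solves a node orienteering problem and turns partial visits to edges into out-and-back traversals. Call the fraction of a walk's time spent on previously used edges its *overlap*. Removing redundant traversals brings the overlap of any undirected walk down to $1/2$. We ask how much lower it can be made while keeping a constant approximation ratio.

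The network has to offer alternatives, since a round trip in a tree has overlap at least $1/2$. We call an instance *covered* if every edge lies on an $s$–$l$ trail (a walk that repeats no edge) of time at most $B/2$. Let $\mathrm{AOP}_\theta$ be the AOP restricted to walks of overlap at most a fixed rational $\theta$. Our results are as follows.

- For covered undirected instances and $0<\theta<1/4$, we construct examples in which the overlap constraint costs a factor $m^{\Omega(\epsilon/\log(1/\epsilon))}$ in profit, where $\epsilon=1/4-\theta$. It is also NP-hard to approximate $\mathrm{AOP}_\theta$ within such a factor. Both bounds hold for round trips in planar graphs of maximum degree five with unit times and profits.
- On covered undirected instances, these bounds are tight in the threshold and in the order of the exponent:
  - overlap $1/4$ is achievable in polynomial time with a constant fraction of the unrestricted optimum;
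  - overlap $1/4-\epsilon$ is achievable in polynomial time with a loss of $m^{O(\epsilon/\log(1/\epsilon))}$.
- Neither "covered" nor "undirected" can be dropped unless P = NP. On arbitrary undirected instances, $\mathrm{AOP}_\theta$ has no finite approximation ratio for $0<\theta<1/2$. On covered directed instances it has no ratio $m^{1-\delta}$ for $0<\theta<1$.

The lower bounds concern the overlap constraint. They do not bound the ratio attainable without it.

Section 2 reviews earlier work. Section 3 gives the definitions and treats directed graphs. Section 4 contains the lower bounds for undirected graphs, and Section 5 the matching algorithms. Section 6 deals with the MOP.

## 2 Related work

The algorithms of Gavalas et al. [7] are reductions to the Orienteering Problem, in which the profits are on the nodes. Blum et al. [3] proved that problem APX-hard and gave a constant-factor approximation for its rooted undirected version. Chekuri et al. [4] obtained the ratio $2+\delta$ in undirected graphs. Zhao and Xiao [17] recently obtained a constant ratio in directed graphs, which carries over to the directed AOP by [7, Theorem 2]. These guarantees allow unrestricted repetition of edges.

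Repeated edges are a familiar concern in recreational routing. Gemsa et al. [8] and Lewis and Corcoran [11, 12] give heuristics for round trips of prescribed length that avoid or limit them. We know of no earlier approximation guarantee or inapproximability bound for a prescribed positive overlap below $1/2$.

Forbidding repetition altogether leads to longest path problems. Karger et al. [10] substituted a graph into itself repeatedly to show that the undirected longest path has no constant-factor approximation unless P = NP. Björklund et al. [2] proved hardness $n^{1-\delta}$ in directed graphs. Our undirected construction is also recursive. It repeats a graph of constant size and places the hard instance only at the last level, which gives a polynomial gap under P ≠ NP.

The closest earlier result is the theorem of Bermond, Jackson and Jaeger [1] that a connected bridgeless graph with $m$ edges has a postman tour of length at most $4m/3$. Such a tour has overlap at most $1/4$. That theorem concerns walks that cover the whole graph, whereas our walks have a budget and may give up almost all of the graph.

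Our algorithms borrow several tools: the $T$-join polyhedron of Edmonds and Johnson [5], the idea of Mömke and Svensson [13] of deleting join edges instead of doubling them, the correction of a fractional join along an $s$–$l$ path as in Sebő [15], and Jaeger's [9] use of spanning tree packing in 3-edge-connected graphs. Cutting a walk into parts and keeping the best one is standard in orienteering [3].

## 3 The Arc Orienteering Problem with Bounded Overlap

An instance consists of a graph with $m$ edges or arcs, nonnegative rational times $t$ and profits $p$, nodes $s$ and $l$, and a budget $B$. Parallel edges and $s=l$ are allowed. For an edge set or a subgraph, $t(\cdot)$ and $p(\cdot)$ denote sums over its edges.

For a walk $W$ with edge set $E(W)$, the time $t(W)$ counts every traversal, and
$$p(W)=p(E(W)),\qquad r(W)=t(W)-t(E(W)).$$
The walk is *feasible* if it goes from $s$ to $l$ and $t(W)\le B$. It has *overlap at most $\theta$* if $r(W)\le\theta\, t(W)$. Let $\mathrm{OPT}$ be the largest profit of a feasible walk, and let $\mathrm{OPT}_\theta$ be the largest profit of a feasible walk of overlap at most $\theta$. In Sections 3 and 4, hidden constants may depend on $\theta$.

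For $0<\theta<1$, define the *balance* of $W$ as
$$\Phi(W)=t(W)-r(W)/\theta .$$
The overlap is at most $\theta$ exactly when $\Phi(W)\ge0$. The first traversal of an edge $e$ adds $t_e$ to the balance, and every later one subtracts $(1/\theta-1)t_e$.

We first show that in directed graphs every nontrivial overlap bound makes the problem very hard to approximate.

**Theorem 1.** *For every rational $0<\theta<1$ and every $\delta>0$, it is NP-hard to approximate $\mathrm{AOP}_\theta$ within $m^{1-\delta}$ on covered directed instances with unit profits and $s=l$.*

*Proof.* We reduce from the Hamiltonian path problem in a loopless digraph $\Gamma$ with $n\ge2$ nodes. Replace each node $v$ by an arc $(v^-,v^+)$ of time 1, and each arc $(v,w)$ by an arc $(v^+,w^-)$ of time 0. Take $N$ copies of the result and two new nodes $s,u$. In every copy, add arcs $(u,v^-)$ and $(v^+,s)$ of time 0 for all $v$. Finally, add the arc $(s,u)$ of time $b=n/\nu$, where $\nu=1/\theta-1$, and set $B=2N(b+n)$. Every arc lies on a cycle through $s$ of time at most $b+2$, so the instance is covered.

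A nonempty closed walk from $s$ consists of $j\ge1$ rounds, each using $(s,u)$ and then one copy. The arc $(s,u)$ contributes $b+n-jn$ to the balance. Charge $n$ for each round to the copy that it uses.

If $\Gamma$ has a Hamiltonian path, follow it once in every copy. This walk is feasible, has balance $b+n$, and has profit at least $N$.

Otherwise, in every copy used, the walk misses a unit-time arc, repeats one, or enters more than once. The contribution of that copy, after the charges, is at most $-\min\{1,\nu\}$. A walk of nonnegative balance therefore uses $O(n)$ copies and has profit $O(n^3)$. Since $m=O(n^2N)$, it suffices to take for $N$ a large enough fixed power of $n$. $\square$

## 4 Lower Bounds for the AOP in Undirected Graphs

If an undirected walk uses an edge three or more times, delete two of these traversals and take an Euler trail of what remains. Thus every walk can be made to use each edge at most twice, with the same endpoints and profit and no more time. The guarantees of [7] therefore hold for $\mathrm{AOP}_\theta$ when $\theta\ge1/2$.

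For $0<\theta<1/2$, put $\mu=1/\theta-2>0$. An edge $e$ contributes $t_e$ to the balance if it is used once, $-\mu t_e$ if it is used twice, and at most $-\mu t_e$ if it is used more often. We reduce from the Hamiltonian cycle problem in 3-connected cubic planar graphs, which is NP-complete [6].

**Lemma 2.** *Let $\Gamma$ be a cubic graph with $n$ nodes, and replace each edge by a path of $L$ unit-time edges. If $\Gamma$ is Hamiltonian, some cycle through all its nodes has balance $nL$. Otherwise every closed walk has balance at most $(n-\min\{1,\mu\})L$.*

*Proof.* The first claim is immediate. For the second, the edges used an odd number of times form node-disjoint cycles, and only these edges can contribute positively. If the cycles miss a node of $\Gamma$, their total time is at most $(n-1)L$. Otherwise their time is $nL$ and there are at least two of them. The walk must then connect them by using all $L$ edges of some other path at least twice, which contributes at most $-\mu L$. $\square$

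The next theorem shows that some assumption on the instance is needed.

**Theorem 3.** *For every rational $0<\theta<1/2$, it is NP-hard to decide whether $\mathrm{OPT}_\theta>0$ in an arbitrary undirected instance with unit profits and $s=l$.*

*Proof.* Give the edges of a cubic graph $\Gamma$ unit times. Join a new node $s$ to $\Gamma$ by one edge of time $n/\mu$, and set $B=n+2n/\mu$. This edge contributes at most $-n$ to the balance of any nonempty closed walk from $s$, with equality if it is used twice. By Lemma 2, there is a nonempty feasible walk of nonnegative balance exactly when $\Gamma$ is Hamiltonian. $\square$

We now turn to covered instances. For an integer $j\ge2$, let
$$\gamma(j)=\log_j\frac{j}{j-1},\qquad\text{so that}\qquad \frac1{j\ln j}\le\gamma(j)\le\frac1{(j-1)\ln j}.$$
For the rest of this section, fix a rational $\theta=1/4-\epsilon$ with $0<\epsilon<1/4$. Then $\mu>2$. Set
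$$k=\lfloor 1/(4\epsilon)\rfloor+1,\qquad q=3k-1,\qquad \kappa=(\mu-2)k-(\mu+2).$$
Since $(\mu+2)/(\mu-2)=1/(4\epsilon)$, we have $\kappa>0$.

A *block of scale $\tau$* consists of two *poles* joined by three internally disjoint paths, its *strands*. Each strand is made of $k+1$ *segments*, and each segment is a path of $\tau$ unit-time edges. The $3k$ interior nodes at which consecutive segments meet are the *ports*. One of the poles is the *root*.

For positive integers $h$ and $M$, the graph $G(h,M)$ consists of blocks at levels $0,\dots,h-1$. The blocks at level $i$ have scale $Mq^{h-1-i}$. Level 0 has one block, with root $s$. For $i<h-1$, every port at level $i$ is the root of a new block at level $i+1$. The $N=(3k)^h$ ports at the last level are called *terminals*.

This graph is planar and 2-edge-connected, and its degrees are at most five. Since $3k-q=1$, we have $\sum_{i<h}q^{h-1-i}(3k)^i=N-q^h$. Hence the graph has $3(k+1)M(N-q^h)=\Theta(MN)$ edges. Note also that $q^h=N^{1-\gamma(3k)}$.

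For a closed walk $W$ from $s$, let $a_0=1$ and let $a_{i+1}$ be the number of ports at level $i$ that it visits. Define
$$c(W)=\mu a_h+\kappa\sum_{i<h}q^{h-1-i}a_i,\qquad c^*=\mu+\kappa\,(1-q^h/N).$$

**Lemma 4.** *Every closed walk $W$ from $s$ in $G(h,M)$ satisfies*
$$\Phi(W)\le M\big(\mu q^h-c(W)\big),\qquad c(W)\ge c^*a_h,\qquad |E(W)|=O\big(M\,c(W)\big).$$
*Moreover, some closed walk $W^*$ from $s$ visits all terminals, uses each edge at most twice, and has balance $M(\mu q^h-c^*N)$.*

*Proof.* Consider a block of scale $\tau$ whose root is visited, and suppose that $j$ of its ports are visited. Blocks meet only at cut nodes, so the steps of $W$ in this block form a closed walk from its root. All edges of one strand are used with the same parity, and either zero or two strands are odd.

Suppose that $j'$ ports of a strand are visited. If the strand is even, each of these ports is joined to a pole by completely used segments. At least $j'$ segments are then completely used, and the strand contributes at most $-\mu j'\tau$. If the strand is odd, it contributes at most
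$$(k+1)\tau\le(k+1+\mu k-\mu j')\tau .$$
The whole block therefore contributes at most
$$\big(2(k+1)+2\mu k-\mu j\big)\tau=(\mu q-\kappa-\mu j)\,\tau. \tag{1}$$
Summing over the blocks gives
$$\Phi(W)\le M\sum_{i<h}q^{h-1-i}\big((\mu q-\kappa)a_i-\mu a_{i+1}\big)=M\big(\mu q^h-c(W)\big),$$
because the terms with $\mu$ telescope.

The second inequality follows from $a_i\ge a_h(3k)^{i-h}$. The third holds because the blocks whose roots are visited have $3(k+1)M\sum_{i<h}q^{h-1-i}a_i$ edges in total.

To obtain $W^*$, in every block go around two strands, and go out and back along the third as far as its last port. This attains equality in (1) with $j=3k$, and $c(W^*)=c^*N$. $\square$

The first consequence needs no complexity assumption.

**Theorem 5.** *There are arbitrarily large covered planar instances, with degrees at most five, unit times, unit profits and $s=l$, in which $\mathrm{OPT}_{1/4}=\mathrm{OPT}=m$ but $\mathrm{OPT}_{1/4-\epsilon}=O(m^{1-\gamma(3k)})$.*

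*Proof.* Take $G(h,1)$ with $B=2m$. By Menger's theorem, every edge of a 2-edge-connected graph lies on a closed trail through $s$. The instance is therefore covered. The postman tour of [1] gives $\mathrm{OPT}_{1/4}=m$. If $\Phi(W)\ge0$, then Lemma 4 gives $c(W)\le\mu q^h$, and hence $|E(W)|=O(q^h)=O(m^{1-\gamma(3k)})$. $\square$

Lemma 4 says that reaching a terminal costs $Mc^*$ units of balance, apart from a small initial allowance. We now place at each terminal a graph that can repay this cost only if it is Hamiltonian.

**Theorem 6.** *For every $0<\sigma<\gamma(3k)$, it is NP-hard to approximate $\mathrm{AOP}_{1/4-\epsilon}$ within $m^\sigma$ on covered planar instances with degrees at most five, unit times, unit profits and $s=l$. This remains true if the algorithm may exceed the budget arbitrarily.*

*Proof.* Let $\Gamma$ be a 3-connected cubic planar graph with $n$ nodes. Let $h$ be the least integer with $N=(3k)^h\ge n^{\lambda}$, for a constant $\lambda\ge1$ chosen below. Set $M=n^2$ and $L=\lceil nc^*\rceil$. Since $2<c^*\le\mu+\kappa$, we have $L=\Theta(n)$.

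At every terminal of $G(h,M)$, attach a copy of $\Gamma$ by one of its nodes, with each edge replaced by a path of $L$ unit-time edges. The resulting graph is planar and 2-edge-connected, has degrees at most five, and has $m=\Theta(n^2N)$ edges. With $B=2m$ the instance is covered.

If $\Gamma$ is Hamiltonian, insert a Hamiltonian cycle into $W^*$ at each terminal. The walk is feasible, and its balance is
$$M(\mu q^h-c^*N)+nLN\ge0 .$$
Its profit is at least $nLN\ge n^2N$.

Suppose that $\Gamma$ is not Hamiltonian. By Lemma 2 and $c^*>2$, every copy that is reached contributes at most
$$(n-1)L\le(n-1)(nc^*+1)\le Mc^*\Big(1-\frac1{2n}\Big).$$
Take any closed walk from $s$ of nonnegative balance, feasible or not, and let $W$ consist of its steps in $G(h,M)$. By Lemma 4,
$$0\le\mu q^h-c(W)+\Big(1-\frac1{2n}\Big)c^*a_h\le\mu q^h-\frac{c(W)}{2n}.$$
Thus $c(W)=O(nq^h)$, and also $a_h=O(nq^h)$. Each copy has $O(n^2)$ edges, so the profit of the walk is $O(Mc(W)+n^2a_h)=O(n^3q^h)$.

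The ratio between the two cases is $\Omega(N^{\gamma(3k)-1/\lambda})$, while $m=O(N^{1+2/\lambda})$. Choose $\lambda$ so that $\gamma(3k)-1/\lambda>\sigma(1+2/\lambda)$. The ratio then exceeds $m^\sigma$ for all large $n$. $\square$

## 5 Approximation Algorithms for the AOP in Undirected Graphs

In this section we convert an arbitrary feasible walk into one of small overlap. The first lemma builds a walk that covers a prescribed subgraph $X$ and uses the other edges at most once. When $s=l$, the only $s$–$l$ path is the node $s$ itself.

A *$T$-join* is an edge set whose odd-degree nodes are exactly those of $T$. We use the following theorem of Edmonds and Johnson [5]. Suppose that a vector $y\ge0$ on the edges sums to at least 1 over the edges leaving any node set $U$ with $|U\cap T|$ odd. Then, for any weights $w\ge0$, a $T$-join of weight at most $\sum_e w_ey_e$ can be found in polynomial time.

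**Lemma 7.** *Let $H$ be a connected graph, $P$ an $s$–$l$ path in $H$, and $X$ a connected subgraph. Let $A=E(H)\setminus E(X)$, and let $D$ be the set of bridges of $H$ that are not on $P$. Suppose that $D\subseteq E(X)$ and that every cycle and every $s$–$l$ path of $H$ has a node in $X$. Then one can find in polynomial time an $s$–$l$ walk $W$ in $H$ that uses each edge of $X$ once or twice, uses each edge of $A$ at most once, and satisfies*
$$t(W)-4r(W)\ \ge\ \tfrac23\,t(A\setminus P)-2t(D)+\tfrac13\big(t(P)-4t(P\cap X)\big).$$

*Proof.* Let $H_0=H-D$, and let $T$ be the set of odd-degree nodes of the edge set $E(H_0)\setminus P$. Put $y_e=2/3$ on $P$ and $y_e=1/3$ on the other edges of $H_0$.

If $|U\cap T|$ is odd, the cut of $H_0$ at $U$ has an odd number of edges outside $P$. If it also has an edge of $P$, its $y$-value is at least 1. Otherwise it has at least three edges, because every edge of $H_0$ outside $P$ lies on a cycle of $H_0$. Again its $y$-value is at least 1.

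Put $w_e=3t_e$ on $X$ and $w_e=t_e$ on $A$. Find a $T$-join $J$ in $H_0$ with $w(J)\le\sum_e w_ey_e$, and let $F=E(H_0)\setminus J$. The degrees in $F$ have the same parities as those in $P$. Hence $F$ decomposes into an $s$–$l$ path and cycles, each of which meets $X$. One copy of $F$ together with two copies of $E(X)\setminus F$ is therefore connected and has an Euler trail $W$ from $s$ to $l$.

Since $E(X)\setminus F=D\cup(J\cap E(X))$, we get
$$t(W)-4r(W)=t(F)-2t(E(X)\setminus F)=t(H_0)-w(J)-2t(D).$$
This is at least $\sum_{e\in E(H_0)}(t_e-w_ey_e)-2t(D)$. In the sum, the coefficient of $t_e$ is $0$ on $X\setminus P$, $-1$ on $X\cap P$, $2/3$ on $A\setminus P$, and $1/3$ on $A\cap P$. The claim follows. $\square$

To go below $1/4$, we give up some profit so that the set $A$ carries a fixed share of the time. From now on $k$ is a new parameter.

**Lemma 8.** *Let $H$ be a 2-edge-connected graph with at most $m$ edges that contains $s$, and let $k\ge2$ be a fixed integer. One can find in polynomial time a closed walk from $s$ that uses each edge at most twice and has time at most $\frac43t(H)$, overlap at most $\frac14-\frac1{96k}$, and profit at least $p(H)/(4m^{\gamma(k)})$.*

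*Proof.* Write $\gamma=\gamma(k)$, so that $(1-1/k)k^\gamma=1$.

*The cuts of size two.* Call two edges equivalent if they lie on the same cycles. Distinct edges are equivalent exactly when they form a cut. If $C$ is a class and $e\in C$, then $C\setminus\{e\}$ is the set of bridges of $H-e$, and each of them separates the ends of $e$. It follows that the components of $H-C$ are 2-edge-connected (possibly single nodes) and that $C$ joins them in a ring.

Call the component containing $s$ the *root component* of $C$, and call the others its *beads*. Let $Z(C)$ consist of $C$ and the edges of its beads. Any other class $C'$ lies within one component of $H-C$, since it is contained in a cycle of that component. We need two facts.

- If $C'$ lies in a bead $Y$ of $C$, then $Z(C')\subseteq E(Y)$. To see this, take $e'\in C'$. As $Y-e'$ is connected, $H-e'$ has a cycle that contains $C$ and meets every component of $H-C$. All edges outside $Y$ are thus in the 2-edge-connected component of $H-e'$ that contains $s$. This is the root component of $C'$.
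- If neither class lies in a bead of the other, then $Z(C)\cap Z(C')=\emptyset$. Indeed, $Z(C)$ is connected, avoids $C'$ and contains $C$, so it lies in the root component of $C'$.

Consequently $E(H)$ is the disjoint union of the maximal sets $Z(C)$. Likewise, the edge set of any bead is the disjoint union of the maximal sets $Z(C')$ within it.

*Pruning.* We process each class $C$ with maximal $Z(C)$ as follows. Go around its ring from the root component. The *position* of a bead is the total time of the edges of $C$ before it. The root component has positions $0$ and $t(C)$.

Let $z=|Z(C)|$. Call a bead *large* if it has more than $z/k$ edges, and *small* otherwise. Divide $[0,t(C)]$ into $2k$ equal intervals. There are fewer than $k$ large beads, so at least $k$ intervals have no large bead in their interior. Among these, choose one whose interior beads have the least total profit. That profit is at most $1/k$ of the profit of all small beads.

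Replace each bead in the interior of the chosen interval by a path within it between its two attachment nodes. Consider the part of the ring from the last component at or before the interval's left end to the first component at or after its right end. It is now a path, possibly closed, whose interior nodes have degree two and differ from $s$. We call it the *thread* of $C$. It contains all the replacement paths and at least $t(C)/(2k)$ of the time of $C$. If $t(C)=0$, replace nothing and take any edge of $C$ as the thread. Finally, process the maximal sets $Z(C')$ in the remaining beads recursively.

Let $H'$ be the resulting subgraph. It is a subdivision of a contraction of $H$, so it is 2-edge-connected. Every edge of $H'$ belongs to a processed class or to a replacement path. The threads are therefore edge-disjoint and have total time at least $t(H')/(2k)$.

We claim that processing $C$ retains profit at least $z^{-\gamma}p(Z(C))$. Let $p_{\rm large}$ and $p_{\rm small}$ be the total profits of its large and small beads. By induction on $z$, the retained profit is at least
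$$p(C)+z^{-\gamma}p_{\rm large}+\Big(1-\frac1k\Big)\Big(\frac zk\Big)^{-\gamma}p_{\rm small}\ \ge\ z^{-\gamma}p(Z(C)).$$
Hence $p(H')\ge m^{-\gamma}p(H)$.

*Choosing the set $A$.* In the thread of each processed class $C$, choose one edge of $C$ as a representative, and weight it by the time of the thread. Contract all other edges of $H'$. The same multigraph arises by contracting all other edges of $H$. Its cuts are cuts of $H$ made of pairwise inequivalent edges, so each has at least three edges.

Doubling this multigraph makes it 6-edge-connected, and a 6-edge-connected multigraph has three edge-disjoint spanning trees [14]. A minimum spanning tree therefore has at most $2/3$ of the total weight. Call a thread *free* if its representative is outside this tree. The free threads have total time at least $t(H')/(6k)$. Deleting the representatives of any set of free threads keeps $H'$ connected, and what remains of those threads consists of pendant paths. We may thus delete these threads, with their interior nodes, and still have a connected graph containing $s$.

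If some free thread has profit greater than $p(H')/2$, return a closed trail of $H'$ through $s$ and an edge of that thread. It contains the whole thread and meets all the requirements.

Otherwise, split the free threads greedily into two groups whose profits differ by at most $p(H')/2$. Each group has profit at most $3p(H')/4$. Let $A$ be the edge set of the group with the larger time, and let $X$ be the graph left after deleting this group. Then $p(X)\ge p(H')/4$ and $t(A)\ge t(H')/(12k)$. The ends of all threads are in $X$, so every cycle meets $X$.

Apply Lemma 7 to $H'$ with $l=s$ and $D=\emptyset$. It gives a closed walk $W$ that covers $X$ and has
$$t(W)-4r(W)\ge t(H')/(18k).$$
In particular $r(W)\le t(W)/4$, so $t(W)\le\frac43t(H')$. It follows that $t(W)-4r(W)\ge t(W)/(24k)$, which is the claimed overlap. $\square$

It remains to respect the budget. We use three simple operations.

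*Shortest trails.* A shortest $s$–$l$ trail $S_e$ through an edge $e$ is found by minimum-cost flow. Delete $e$, give the other edges unit capacity, and place one unit of supply at each of $s,l$ and one unit of demand at each end of $e$. In a covered instance $t(S_e)\le B/2$.

*Attaching.* Let $Q$ be a walk that meets an $s$–$l$ trail $S$ with $t(S)\ge4t(Q)$. Add to $S$ two copies of each edge of $Q$ not on $S$. This gives an $s$–$l$ walk $W$ that covers $Q$ and has time at most $t(S)+2t(Q)$. Its overlap is at most $1/6$, since $t(W)=t(S)+2r(W)\ge6r(W)$.

*Cutting.* Mark $j$ points along a walk. Cut at each mark that lies between two steps, and at both ends of each step with a mark in its interior. This gives at most $2j+1$ parts. Each part is a single step or has no mark in its interior.

**Lemma 9.** *Given a covered undirected instance and a feasible walk $W_0$, one can find the following in polynomial time, in both cases using each edge at most twice.*

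*(a) A feasible walk of overlap at most $1/4$ and profit at least $p(W_0)/67$.*

*(b) If $s=l$ and $k\ge2$ is a fixed integer, a closed walk from $s$ of time at most $26B/27$, overlap at most $\frac14-\frac1{96k}$, and profit at least $p(W_0)/(268\,m^{\gamma(k)})$.*

*Proof.* We may assume that $W_0$ is nonempty and uses each edge at most twice. Let $P$ be a shortest $s$–$l$ path, and put $d=t(P)$ and $x=B/27$.

Mark the first moments, where they exist, at which the elapsed time of $W_0$ reaches $x,2x,\dots,26x$. Also mark those at which its time spent on edges of $P$ reaches $d/4,2d/4,\dots,7d/4$. That time is at most $2d$ in total. Cutting gives at most 67 parts. The most profitable part $Q$ has $p(Q)\ge p(W_0)/67$. Either $Q$ is a single step, or $t(Q)\le x$ and $t(E(Q)\cap P)\le d/4$.

*Case 1: $Q$ is a single step along an edge $e$.* Return $S_e$. It satisfies both (a) and (b).

*Case 2: $Q$ has several steps, and $t(S_e)\ge4x$ for some edge $e$ of $Q$.* Attach $Q$ to $S_e$. The overlap is at most $1/6$ and the time is at most $B/2+2x\le26x$. Both (a) and (b) hold.

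*Case 3: $Q$ has several steps, and $t(S_e)<4x$ for all its edges.* Then $d<4x$. Take an edge $e$ of $Q$ and follow $S_e$ from $e$ towards its nearer end, stopping at the first node of $P$. Let $X$ be the union of this piece and $Q$. Then $X$ is connected and meets $P$, and
$$t(X)\le3x,\qquad t(X\cap P)\le d/4.$$
Every edge of $X$ lies on an $s$–$l$ trail of time less than $4x$.

Start with $H=X\cup P$, and define $A$ and $D$ as in Lemma 7. While $D\ne\emptyset$ and $t(A\setminus P)<12x$, enlarge $H$ as follows. Choose $g\in D$. The nodes $s$ and $l$ lie in the same component of $H-g$, so the trail $S_g$ must also pass between the two components without using $g$. It therefore contains a path of new edges that joins the two components and has no interior node in $H$. Add this path to $H$.

The new edges and $g$ now lie on a cycle. Thus $D$ shrinks and stays inside $E(X)$, and each added path has time less than $4x$. At the end, $t(A\setminus P)<16x$.

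Each added path joins the two sides of a bridge $g\notin A$ that has $s$ and $l$ on the same side. It therefore creates no cycle and no new $s$–$l$ path within $A$. Initially $A\subseteq P$, and $P$ meets $X$. Hence every cycle and every $s$–$l$ path of $H$ meets $X$. Lemma 7 now gives a walk $W$ that covers $Q$, with
$$t(W)\le2t(X)+d+t(A\setminus P)\le26x,\qquad t(W)-4r(W)\ge\tfrac23t(A\setminus P)-2t(D).$$

If $t(A\setminus P)\ge12x$, then $t(W)-4r(W)\ge8x-6x\ge t(W)/13$. The overlap is at most $\frac14-\frac1{52}$, which suffices for both (a) and (b).

Otherwise $D=\emptyset$, and $W$ satisfies (a). If also $s=l$, then $H$ is 2-edge-connected, with $t(H)\le19x$ and $p(H)\ge p(Q)$. Lemma 8 then gives (b), since $\frac43\cdot19x\le26x$. $\square$

**Theorem 10.** *A $\rho$-approximation algorithm for the undirected AOP yields a polynomial-time algorithm that, on covered undirected instances, finds a feasible walk of overlap at most $1/4$ and profit at least $\mathrm{OPT}/(67\rho)$. In particular, $\mathrm{AOP}_\theta$ has a constant-factor approximation on these instances for every $\theta\ge1/4$.*

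*Proof.* Apply Lemma 9(a) to the output of the given algorithm. A constant $\rho$ is provided by [7, Theorem 7], and $\mathrm{OPT}\ge\mathrm{OPT}_\theta$. $\square$

**Theorem 11.** *Fix $0<\epsilon\le1/384$ and let $k=\lfloor1/(192\epsilon)\rfloor$. On covered undirected instances, one can find in polynomial time a feasible walk of overlap at most $1/4-\epsilon$ and profit $\Omega(\epsilon\,m^{-\gamma(k)})\cdot\mathrm{OPT}$.*

*Proof.* Compute a constant-factor approximate walk $W_0$ by [7]. If $s=l$, apply Lemma 9(b).

Otherwise add an edge $f=\{s,l\}$ of zero time and profit. The round-trip instance from $s$ is covered, and $W_0$ followed by $f$ is feasible for it. Lemma 9(b) gives a closed walk $W$ of time at most $26B/27$, overlap at most $1/4-2\epsilon$, and profit $\Omega(m^{-\gamma(k)})\cdot\mathrm{OPT}$. Let $P$ be a shortest $s$–$l$ path in the original graph, and let $d=t(P)\le B/2$. If $p(W)=0$, return $P$.

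Suppose that $d\le\epsilon\,t(W)$. Delete all traversals of $f$, and add $P$ if their number was even. The resulting multigraph is connected and its odd-degree nodes are $s$ and $l$. An Euler trail of it has time between $t(W)$ and $(1+\epsilon)t(W)\le B$. Its retraced time is at most $r(W)+d\le(1/4-\epsilon)t(W)$, and it loses no profit.

Suppose instead that $d>\epsilon\,t(W)$. Cut $W$ with marks at the multiples of $d/4$, and cut out the at most two traversals of $f$. This gives $O(1/\epsilon)$ parts. Let $Q$ be the most profitable one, and let $e$ be an edge of $Q$. If $Q$ is a single step, return $S_e$. Otherwise $t(Q)\le d/4\le t(S_e)/4$, and we attach $Q$ to $S_e$. The result has overlap at most $1/6$ and time at most $B/2+d/2\le B$. $\square$

**Corollary 12.** *Fix a rational $0<\epsilon<1/4$ and consider covered undirected instances with at most $m$ edges. As $m\to\infty$, the largest value of $\mathrm{OPT}/\mathrm{OPT}_{1/4-\epsilon}$ is $m^{\Theta(\epsilon/\log(1/\epsilon))}$. Unless P = NP, the best polynomial-time approximation ratio for $\mathrm{AOP}_{1/4-\epsilon}$ is also $m^{\Theta(\epsilon/\log(1/\epsilon))}$. The constants in the exponents are absolute.*

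*Proof.* The lower bounds follow from Theorems 5 and 6 and the estimates for $\gamma$. For $\epsilon\le1/384$, the upper bounds follow from Theorem 11. For larger $\epsilon$, the trail $S_e$ through a most profitable edge $e$ has overlap zero and profit at least $\mathrm{OPT}/m$, which is enough. $\square$

## 6 The Mixed Orienteering Problem

In the MOP, a walk also collects the profit of every node that it visits, once. Overlap and covered instances are defined as before. The lower bounds of Sections 3 and 4 apply directly, since the AOP is a special case.

For the upper bounds we adapt the reduction of [7, Lemma 12], which moves the profit of each node to a pendant edge of time zero. A pendant edge would make the instance uncovered, so we use a triangle.

**Theorem 13.** *On covered undirected MOP instances, one can find in polynomial time a feasible walk of overlap at most $1/4$ with a constant fraction of the unrestricted optimal profit. Theorem 11 and Corollary 12 also hold for these instances.*

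*Proof.* We may assume that the graph has an edge, and we discard isolated nodes. At each node $v$, attach a triangle on two new nodes, with all three times zero. Move the profit of $v$ to one edge of this triangle, and give its other edges no profit.

The resulting AOP instance has $O(m)$ edges. It is covered, because each original node lies on an $s$–$l$ trail of time at most $B/2$, into which its triangle can be inserted.

A MOP walk becomes an AOP walk of equal profit by going around the triangle at the first visit to each node. An AOP walk becomes a MOP walk of at least equal profit by deleting its steps in the triangles. Both operations preserve $t(W)$ and $r(W)$. They therefore preserve feasibility, overlap, $\mathrm{OPT}$ and $\mathrm{OPT}_\theta$, and the results of Section 5 carry over. $\square$
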